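\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{SA}[theorem]{Standing Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\oD}{\overline{D}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
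\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfl}{\mathsf{l}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robust non-uniqueness and biased selection]{Robust Non-Uniqueness and Biased Selection for Elliptic Dirichlet Problems with Measurable Coefficients in Dimensions \(d \geq 3\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniformly elliptic Dirichlet problems with measurable coefficients can have several viscosity solutions, and stochastic control singles out the extremal ones. We show that, in dimensions \(d\geq3\) and for large ellipticity ratios, this ambiguity is stable under perturbation and admits no unbiased local Borel resolution. First, given \(K\geq1\) and \(\eps>0\), we construct a uniformly elliptic coefficient \(A\) with the following property. For every control problem on the unit ball with diffusion matrix between \(A/K\) and \(KA\), drift and running cost bounded by \(K\), and \(1\)-Lipschitz boundary datum, the Hamilton--Jacobi--Bellman (HJB) equation has one solution below the convex envelope of the datum and one above its concave envelope, up to an error \(\eps\). Both are accumulation points of the mollified value functions. In particular, non-uniqueness holds on a non-empty open subset of \(L_\infty\). Second, we consider rules that select a solution of every linear Dirichlet problem on a ball and that are local, monotone, and compatible with positive multiples and affine functions. No such rule is both odd in the datum and Borel measurable in the coefficient. Hence there is no local Borel selection of strong Markov diffusions. If a Borel rule commutes with translations, then, for some coefficient, it is \(\eps\)-close to the minimizing or to the maximizing value function, and also to the corresponding envelope, for all \(1\)-Lipschitz data. The proofs combine an explicit self-reproducing laminate with a Baire category argument.
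\end{abstract}

\maketitle

\section{Introduction}

A uniformly elliptic matrix field that is only measurable does not determine a diffusion. This was discovered by Nadirashvili \cite{Nad}, who showed that in dimensions \(d\geq3\) the Dirichlet problem
\begin{equation}\label{eq: linear}
a(x):\nabla^2u(x)=0 \ \text{ in } B,\qquad u=f \ \text{ on }\partial B,
\end{equation}
on a ball \(B\) can have more than one solution. Here \(A:M=\operatorname{tr}[AM]\). Criens, Park and Park \cite{CPP} recently proved that stochastic control nevertheless makes a definite choice: the value function of a minimization problem is the smallest \(L_p\)-viscosity solution of its HJB equation. They also proved that it is lower semicontinuous in the coefficients, and asked how the lack of uniqueness affects perturbations and regularizations.

The choice made by a controller is biased. Even for the linear problem \eqref{eq: linear}, the smallest solution with datum \(-f\) need not be the negative of the smallest solution with datum \(f\), so the choice does not come from one diffusion. One may hope that this bias is avoidable, either because non-uniqueness is a fragile accident or because a better selection principle exists. This leads to three questions.
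\begin{enumerate}[label=(\roman*)]
\item Can uniqueness be restored by a uniformly small perturbation of the coefficients, or by allowing some control of the diffusion matrix?
\item Do the value functions of the mollified problems converge?
\item Is there any local and measurable rule that selects a solution of \eqref{eq: linear} and treats \(f\) and \(-f\) alike?
\end{enumerate}
We show that, for \(d\geq3\) and large ellipticity ratios, the answer to all three is negative in general.

\subsection{Main results}

Let \(\check f\) and \(\hat f\) be the convex and the concave envelope of a boundary datum \(f\) on the unit ball. They bound the expectation of \(f\) at the exit point of any continuous martingale that leaves the ball.

Theorem~\ref{theo: robust} provides, for given \(K\geq1\) and \(\eps>0\), a coefficient \(A\) with finitely many positive definite values such that the following holds for \emph{every} control problem with
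\[
K^{-1}A(x)\leq a(\lambda,x)\leq KA(x),\qquad \|b\|\leq K,\qquad |g|\leq K,
\]
and \(1\)-Lipschitz \(f\). Along one sequence of mollification parameters, the value functions converge to a solution \(u^-\leq\check f+\eps\) of the HJB equation. Along another they converge to a solution \(u^+\geq\hat f-\eps\). Thus no prescribed amount of control, or of additional noise, is enough to guarantee uniqueness. The coefficient \(A\) and its ellipticity ratio depend on \(d\), \(K\) and \(\eps\).

Theorem~\ref{theo: selection} concerns arbitrary rules \(S\) that select a solution of \eqref{eq: linear} for every coefficient in a sufficiently wide ellipticity class, every ball and every continuous datum. We ask that \(S\) be local and monotone, and that it commute with positive multiples and with the addition of affine functions. If \(S\) is Borel measurable in \(a\), then it cannot be odd in \(f\), let alone linear. If it also commutes with translations, then it takes sides: for some coefficient it is within \(\eps\) of \(\check f\) for all \(1\)-Lipschitz \(f\), or within \(\eps\) of \(\hat f\) for all of them. The two value functions of \cite{CPP} are rules of this kind. In this sense, the bias of the control-theoretic selection is unavoidable. A linear rule does exist, but it is obtained from an ultrafilter and is not Borel.

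In probabilistic terms, there is no Borel way to assign to every such coefficient a strong Markov diffusion whose behavior in a ball depends only on the coefficient in that ball (Corollary~\ref{coro: markov}). We do not determine the ellipticity ratio at which these phenomena begin.

\subsection{Strategy of the proof}

We work with several approximate supersolutions at once. Adding a fast plane wave with normal \(\xi\) splits their Hessians \(M_k\) into \(M_k\pm c_k\,\xi\otimes\xi\) on alternating thin slabs. On some slabs one matrix makes all functions strict supersolutions, and we fix the coefficient there. The other slabs remain undecided. The key computation, Step~2 of Lemma~\ref{lem: pair}, shows that in three dimensions two splittings can halve the ellipticity ratio that the undecided slabs require. This gain outweighs any fixed loss \(K\), so that the construction reproduces itself and can be iterated.

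For the selection theorem we vary one deep layer of the construction. By locality, the selection on the finer layers cannot react to this change. We find out on which side of one fixed saddle the finer layers fall, and we choose the new layer so that this information forces a prescribed macroscopic outcome. On the other hand, a Borel map is continuous on a comeager set, where changing a deep layer has almost no effect. So the outcome that can be forced was already the actual one. An odd rule would allow us to force two incompatible outcomes.

\subsection{Related literature}

The use of iterated homogenization to produce non-uniqueness is due to Nadirashvili \cite{Nad}. Safonov \cite{Saf} reworked his example and studied the size of the gap between solutions, and we do not claim that large gaps for a single coefficient are new. The closest stability result that we know is \cite[Appendix~A]{CPP}, where Nadirashvili's example is shown to survive a small controlled drift. The failure of upper semicontinuity in \cite[Remark~3.8]{CPP} uses specially chosen smooth approximations, whereas Theorem~\ref{theo: robust} treats convolution with every mollifier. For \(L_p\)-viscosity solutions, their approximation, and the existence of extremal solutions, see \cite{CCKS,Jen,JS}.

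Strong Markov selections were constructed by Krylov \cite{Kry73}, see also \cite[Chapter~12]{SV}. That procedure optimizes a sequence of functionals over the whole space, and Corollary~\ref{coro: markov} shows that no Borel variant of it is local. Our axioms for a selection, and the device of testing them on quadratic polynomials, are modeled on \cite{CMS}. The category argument is of a standard type \cite{Kec}, and its use of an infinitely remote layer is reminiscent of Tsirelson's example \cite{Tsi}.

The realization of laminates by functions is a standard tool of convex integration, see \cite{MS}. Laminates of unbounded order were used for elliptic counterexamples in \cite{AFS,CFM}. For transport equations, the failure of selection by smoothing or by vanishing noise is known from \cite{CCS,DG,GGS}.

\subsection{Organization}

Section~\ref{sec: setting} recalls the control framework and the known results that we use. Section~\ref{sec: main} states the theorems and derives their corollaries. Sections~\ref{sec: laminates} and~\ref{sec: cascade} contain the construction, and Sections~\ref{sec: pf robust} and~\ref{sec: pf selection} complete the two proofs. Appendix~\ref{app: envelope} treats the approximation of convex envelopes.

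\section{The Control Setting}\label{sec: setting}

Throughout, \(d\geq3\) and \(D\) is the open unit ball of \(\bR^d\). The symmetric matrices \(\bS^d\) carry the operator norm and the usual order, and \(M<N\) means that \(N-M\) is positive definite. For \(\delta\in(0,1)\), set
\[
\bS^d_\delta:=\{A\in\bS^d\colon \delta\id\leq A\leq\delta^{-1}\id\},\qquad \cM_\delta(M):=\sup_{A\in\bS^d_\delta}A:M .
\]
We write \(\|\chi\|_{C^1}\) for the larger of \(\sup|\chi|\) and \(\sup\|\nabla\chi\|\). A \emph{cube of generation \(n\)} is a set \(2^{-n}(z+Q)\), where \(z\in\bZ^d\) and \(Q:=[0,1)^d\).

\begin{SA}\label{SA}
A control problem consists of a non-empty compact metric space \(\Lambda\), a function \(f\in C(\partial D)\), and bounded Borel maps \(a,b,g\) from \(\Lambda\times\bR^d\) to \(\bS^d_\delta\), \(\bR^d\) and \(\bR\), respectively, for some \(\delta\in(0,1)\). These maps are continuous in \(\lambda\), uniformly in \(x\), and \(b\) vanishes for \(x\) outside a bounded set.
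\end{SA}

Put \(L^\lambda\phi:=\frac12a(\lambda,\cdot):\nabla^2\phi+\langle b(\lambda,\cdot),\nabla\phi\rangle\). Let \(\cK(x)\) be the set of \emph{relaxed control rules} started at \(x\). These are the laws of pairs \((X,\nu)\), where \(X\) is a continuous process with \(X_0=x\) and \(\nu\) is a random measure on \(\bR_+\times\Lambda\) with Lebesgue time marginal, such that \(\phi(X_t)-\int_0^t\int_\Lambda L^\lambda\phi(X_s)\,\nu(ds,d\lambda)\) is a martingale for all \(\phi\in C^2_c(\bR^d)\). With \(\tau\) the exit time from \(D\), the cost and the value function are
\[
J(P):=E^P\Big[f(X_\tau)+\int_0^\tau\!\!\int_\Lambda g(\lambda,X_s)\,\nu(ds,d\lambda)\Big],\qquad v(x):=\inf_{P\in\cK(x)}J(P).
\]
The HJB Dirichlet problem is
\begin{equation}\label{eq: HJB}
-\inf_{\lambda\in\Lambda}\{L^\lambda u+g(\lambda,\cdot)\}=0\ \text{ in }D,\qquad u=f\ \text{ on }\partial D .
\end{equation}
A function \(u\in C(\oD)\) with \(u\leq f\) on \(\partial D\) is an \emph{\(L_p\)-viscosity subsolution} if, whenever \(\phi\in W^2_{p,\mathrm{loc}}(D)\) and \(u-\phi\) has a local maximum at \(x\in D\), the essential upper limit of \(\inf_\lambda\{L^\lambda\phi+g(\lambda,\cdot)\}\) at \(x\) is non-negative. Supersolutions and solutions are defined accordingly. If only test functions of class \(C^2\) are admitted, we speak of \emph{\(C\)-viscosity solutions}, which is a weaker notion. The exponent \(p<d\) is always taken close enough to \(d\), depending on \(d\), \(\delta\) and the drift bound, for the following facts to hold. They hold on any ball.

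\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The function \(v\) is an \(L_p\)-viscosity solution of \eqref{eq: HJB} and lies below every \(L_p\)-viscosity supersolution. Moreover, \(v(x)\) is lower semicontinuous under a.e.\ convergence of \(a\), uniform in \(\lambda\), with \(\delta\) fixed \cite[Theorem~3.3, Proposition~3.7]{CPP}.
\item\label{F2} If \(\|b\|\leq1\), then \(E^P\int_0^\tau|\phi(X_s)|\,ds\leq C(d,\delta)\|\phi\|_{L_d(D)}\) for all \(P\in\cK(x)\) and Borel \(\phi\) \cite[Section~2.2]{Kry80}.
\item\label{F3} For fixed \(f\), \(\delta\) and bounds on \(b\) and \(g\), the \(L_p\)-viscosity solutions of all problems \eqref{eq: HJB} form a precompact subset of \(C(\oD)\) \cite[Proposition~4.2]{CKLS}. So do the \(C\)-viscosity solutions of the problems \eqref{eq: linear} \cite[Chapter~4]{CC}. If \(b,g\) are fixed and \(\sup_\lambda\|a_n-a\|\to0\) in measure, then uniform limits of \(L_p\)-viscosity solutions for \(a_n\) are \(L_p\)-viscosity solutions for \(a\) \cite[Theorem~3.8]{CCKS}.
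\item\label{F4} Let \(u\in C(\oD)\) satisfy \(\cM_\delta(\nabla^2u)\geq0\) in the viscosity sense, and let \(\psi\in C^2(\oD)\). Let \(\Gamma\) be the set of points of \(D\) at which \(u-\psi\) is touched from above by an affine function. The ABP estimate \cite[Theorem~3.2]{CC} gives
\[
\sup_D(u-\psi)\leq\sup_{\partial D}(u-\psi)_++C(d,\delta)\,\|\cM_\delta(\nabla^2\psi)_+\|_{L_d(\Gamma)} .
\]
\end{enumerate}

Finally, let \(\check f\) be the supremum on \(\oD\) of all affine functions that lie below \(f\) on \(\partial D\), and let \(\hat f\) be the infimum of those that lie above \(f\). If \(b=0\) and \(g=0\), every solution lies between \(\check f\) and \(\hat f\). The \(1\)-Lipschitz function
\begin{equation}\label{eq: f0}
f_0(x):=\tfrac12(x_1^2-x_2^2)\quad\text{satisfies}\quad \check f_0(0)=\min_{\partial D}f_0=-\tfrac12,\qquad \hat f_0(0)=\max_{\partial D}f_0=\tfrac12 .
\end{equation}

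\section{Robust Non-Uniqueness and Selection Principles}\label{sec: main}

\subsection{Perturbation and mollification}

A \emph{mollifier} is a probability density \(\rho\in C_c^\infty(\bR^d)\). Put \(\rho_h:=h^{-d}\rho(\cdot/h)\), and let \(v^h\) be the value function with \(a(\lambda,\cdot)\) replaced by \(a^h(\lambda,\cdot):=a(\lambda,\cdot)*\rho_h\).

\begin{theorem}\label{theo: robust}
Let \(d\geq3\), \(K\geq1\) and \(\eps>0\). There is a Borel map \(A\colon\bR^d\to\bS^d\) with finitely many values, all positive definite, with the following property. Consider any control problem as in Standing Assumption~\ref{SA} such that \(f\) is \(1\)-Lipschitz and, on \(\Lambda\times\bR^d\),
\[
K^{-1}A(x)\leq a(\lambda,x)\leq KA(x),\qquad\|b(\lambda,x)\|\leq K,\qquad|g(\lambda,x)|\leq K .
\]
For every mollifier, there are two sequences \(h\searrow0\) along which \(v^h\) converges uniformly to \(L_p\)-viscosity solutions \(u^-\) and \(u^+\) of \eqref{eq: HJB}, respectively, and
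\[
v\leq u^-\leq\check f+\eps,\qquad u^+\geq\hat f-\eps\qquad\text{on }\oD .
\]
\end{theorem}

The proof is given in Section~\ref{sec: pf robust}. For \(f=f_0\), the theorem gives \(u^+(0)-v(0)\geq1-2\eps\). So mollification can overestimate the optimal cost by almost the full oscillation of the datum. The result is also new, as far as we know, for uncontrolled diffusions.

\begin{corollary}\label{coro: open}
Let \(d\geq3\) and \(\eps\in(0,1/2)\). There is a non-empty open subset of \(L_\infty(\bR^d;\bS^d)\), consisting of uniformly elliptic coefficients, each of whose elements \(a\) has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Problem \eqref{eq: linear} with \(B=D\) and \(f=f_0\) has more than one \(L_p\)-viscosity solution.
\item For \(x\in D\), every probability measure on \(\partial D\) with barycenter \(x\) is at \(1\)-Wasserstein distance at most \(\eps\) from the set of exit laws of weak solutions to \(dX_t=\sqrt{a(X_t)}\,dW_t\), \(X_0=x\).
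\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theo: robust} with \(K=2\), \(b=0\), \(g=0\) and \(\Lambda\) a singleton. Every \(a\) in a small \(L_\infty\)-ball around \(A\) has a version with \(A/2\leq a\leq2A\), so (a) follows from \eqref{eq: f0}. If \(\mu\) has barycenter \(x\), then \(v(x)\leq\check f(x)+\eps\leq\int f\,d\mu+\eps\) for every \(1\)-Lipschitz \(f\). The exit laws form a convex set, and the \(1\)-Lipschitz functions modulo constants form a compact convex set. The minimax theorem and Kantorovich duality give (b).
\end{proof}

\subsection{Selection principles}

Let \(\cA_\delta\) be the set of Borel maps \(\bR^d\to\bS^d_\delta\), identified when equal a.e., with the topology of \(L_{1,\mathrm{loc}}\).

\begin{definition}\label{def: selection}
A \emph{selection} on \(\cA_\delta\) assigns to every \(a\in\cA_\delta\), every open ball \(B\) and every \(f\in C(\partial B)\) a \(C\)-viscosity solution \(S(a,B,f)\in C(\overline B)\) of \eqref{eq: linear}, subject to the following conditions.
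\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} If \(u=S(a,B,f)\), \(B'\subset B\) and \(a'=a\) a.e.\ on \(B'\), then \(u=S(a',B',u|_{\partial B'})\) on \(B'\).
\item\label{S2} If \(f\leq f'\), then \(S(a,B,f)\leq S(a,B,f')\).
\item\label{S3} \(S(a,B,tf+\ell)=tS(a,B,f)+\ell\) for all \(t>0\) and affine \(\ell\).
\end{enumerate}
The selection is \emph{Borel} if all maps \(a\mapsto S(a,B,f)(x)\) are Borel. It is \emph{covariant} if
\[
S(a(\cdot+y),B-y,f(\cdot+y))=S(a,B,f)(\cdot+y),\qquad y\in\bR^d .
\]
The formula \(S^*(a,B,f):=-S(a,B,-f)\) defines another selection, and \(S\) is \emph{odd} if \(S=S^*\).
\end{definition}

\begin{example}\label{ex: value}
The value function, that is, the infimum of \(E[f(X_{\tau_B})]\) over all weak solutions, defines a covariant Borel selection. Covariance, \ref{S2} and \ref{S3} are clear, and \ref{F1} gives the solution property and measurability. For \ref{S1}, let \(u'\) be the value function for \((a',B',u|_{\partial B'})\). Minimality gives \(u'\leq u\) on \(B'\). Hence the function equal to \(u'\) in \(B'\) and to \(u\) elsewhere is a supersolution in \(B\), and minimality gives \(u\leq u'\). The selection \(S^*\) is the value function of the maximization problem.
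\end{example}

\begin{theorem}\label{theo: selection}
Let \(d\geq3\) and \(\eps\in(0,1/2)\). There is \(\delta=\delta(d,\eps)\in(0,1)\) such that every Borel selection \(S\) on \(\cA_\delta\) has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(S\) is not odd.
\item If \(S\) is covariant, then there is \(a\in\cA_\delta\) such that one of the two statements
\[
S(a,D,f)\leq\check f+\eps\ \text{ for all \(1\)-Lipschitz }f,\qquad S(a,D,f)\geq\hat f-\eps\ \text{ for all \(1\)-Lipschitz }f
\]
holds. In the first case \(S(a,D,f)\) is within \(\eps\) of the minimizing value function, and in the second case within \(\eps\) of the maximizing one.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec: pf selection}. By restriction, the theorem holds for all smaller \(\delta\) as well.

\begin{corollary}\label{coro: markov}
Let \(d\geq3\) and \(\delta\leq\delta(d,1/4)\). There is no family \((P^a_x)_{a\in\cA_\delta,\,x\in\bR^d}\) of laws on \(C(\bR_+;\bR^d)\) with all of the following properties.
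\begin{enumerate}[label=\textup{(\alph*)}]
\item For each \(a\), \((P^a_x)_x\) is a strong Markov family of solutions to the martingale problem for \(\frac12a:\nabla^2\).
\item For every ball \(B\) and \(x\in B\), the law of \(X_{\cdot\wedge\tau_B}\) under \(P^a_x\) depends only on \(a|_B\).
\item For each \(x\), the map \(a\mapsto P^a_x\) is Borel.
\end{enumerate}
\end{corollary}

\begin{proof}
Given such a family, set \(S(a,B,f)(x):=E^a_x[f(X_{\tau_B})]\). This function is continuous in \(B\) by the Krylov--Safonov theorem \cite[Section~V.7]{Bass}, and at \(\partial B\) by a barrier argument. The strong Markov property and It\^o's formula show that it is a \(C\)-viscosity solution. Properties (a) and (b) give \ref{S1}. Linearity, positivity and the martingale property of \(X\) give \ref{S2} and \ref{S3}. So \(S\) is an odd Borel selection, which contradicts Theorem~\ref{theo: selection}.
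\end{proof}

\begin{remark}
(a) Measurability cannot be dropped. Let \(u_n\) solve \eqref{eq: linear} for \(a*\rho_{1/n}\), and let \(S(a,B,f)\) be the limit of \((u_n)\) along a fixed free ultrafilter. It exists and is a solution by \ref{F3}. This rule is linear, monotone and covariant. To check \ref{S1}, apply the maximum principle on balls \(B''\subset\subset B'\), where the two mollified coefficients eventually agree, and let \(B''\) increase to \(B'\).

(b) Pointwise limits of Borel maps are Borel. So no Borel approximation scheme that is linear in the datum can converge to a selection for all coefficients in \(\cA_\delta\). This remains true after averaging, or after passing to a subsequence that is chosen as a Borel function of \(a\).

(c) Some restriction on \(d\) and \(\delta\) is necessary, since weak uniqueness holds for \(d\leq2\) and for \(\delta\) close to \(1\), see \cite{Bass,SV}.
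\end{remark}

\section{Laminates}\label{sec: laminates}

Fix \(K\geq1\). A positive definite matrix \(F\) \emph{absorbs} \(M\in\bS^d\) if
\[
\alpha:M<0\quad\text{for all \(\alpha\in\bS^d\) with }K^{-1}F\leq\alpha\leq KF .
\]
This relation is open in \((F,M)\). It is preserved if \(F\) or \(M\) is multiplied by a positive number, and if \(M\) is decreased. We write \(M\preceq N\) if \(M\leq tN\) for some \(t>0\), and \(M\prec N\) if \(M<tN\) for some \(t>0\). We say that \(M\) is \emph{negative at} \(v\) if \(\langle v,Mv\rangle<0\). For a unit vector \(v\) and \(L>0\), set
\[
V(v,L):=L\id-(L+1)\,v\otimes v,\qquad V_i(L):=V(e_i,L),\qquad Z:=\operatorname{diag}(-1,1,0,\dots,0).
\]
If \(M\) is negative at \(v\), then \(M\preceq V(v,L)\) for all large \(L\). Consequently, \(\id+\beta\,v\otimes v\) absorbs \(M\) for all large \(\beta\).

\begin{definition}
A \emph{tree} for a tuple \((M_1,\dots,M_n)\) of symmetric matrices is a finite rooted binary tree with an \(n\)-tuple at each node, such that the following holds. The root carries \((M_k)_k\). The two children of a node with tuple \((N_k)_k\) carry
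\[
(N_k+c_k\,\xi\otimes\xi)_k\quad\text{and}\quad(N_k-c_k\,\xi\otimes\xi)_k,
\]
where the unit vector \(\xi\) and the reals \(c_k\) depend on the node. Each leaf is either \emph{open} or \emph{closed}. A closed leaf has a \emph{label}, which is a positive definite matrix that absorbs all its entries.
\end{definition}

Suppose that \(N_k\leq t_kM_{\pi(k)}\) for some \(t_k>0\) and some map \(\pi\) between the index sets. Then a tree for \((M_k)\) yields a tree for \((N_k)\), by using the numbers \(t_kc_{\pi(k)}\) at each node. The labels are unchanged, and the \(k\)-th entry of a new leaf is at most \(t_k\) times the \(\pi(k)\)-th entry of the old one. We use this freely to continue a tree at its open leaves.

\begin{lemma}\label{lem: pair}
There is \(L_1=L_1(d,K)\) such that, with \(V_i:=V_i(L_1)\), the following holds. Every pair \((M,N)\) of matrices that both have a negative eigenvalue has a tree whose open leaves \((M',N')\) all satisfy
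\begin{equation}\label{eq: plus}
M'\preceq V_1,\qquad N'\preceq V_2,\qquad M'\prec Z .
\end{equation}
It also has a tree whose open leaves all satisfy \(M'\preceq V_2\), \(N'\preceq V_1\) and \(M'\prec-Z\).
\end{lemma}

\begin{proof}
The second claim follows from the first by exchanging the coordinates \(x_1\) and \(x_2\).

\smallskip
\emph{Step 1: Slides.} Let \(M\) be negative at \(v\) and \(N\) at \(w\), where \(v,w\) are linearly independent unit vectors. Let \(\xi\) be a unit vector orthogonal to both, and let \(s>0\). Since \(M+s\,\xi\otimes\xi\) is negative at \(v\), it is absorbed by \(F:=\id+\beta\,v\otimes v\) for large \(\beta\). For large \(s'\), the same \(F\) absorbs \(N-s'\xi\otimes\xi\). So there is a tree with one closed leaf, labeled \(F\), and one open leaf
\[
(M-s\,\xi\otimes\xi,\ N+s'\xi\otimes\xi).
\]
We call it a \emph{slide}. The two entries of the open leaf are still negative at \(v\) and \(w\), respectively. Given \(z\notin\operatorname{span}(v,w)\), we can choose \(\xi\) with \(\langle\xi,z\rangle\neq0\) and then \(s\) so large that the first entry is also negative at \(z\). The roles of the two entries can be exchanged.

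Four slides therefore move the directions of negativity from \((v,w)\) to any linearly independent pair \((v',w')\), by way of \((z,w)\), \((z,z')\) and \((v',z')\). It suffices to choose
\[
z\notin\operatorname{span}(v,w)\cup\bR v',\qquad z'\notin\operatorname{span}(z,w)\cup\operatorname{span}(z,v')\cup\operatorname{span}(v',w'),
\]
which is possible because \(d\geq3\).

\smallskip
\emph{Step 2: Halving \(L\).} Let \(L\geq L_0:=64K^4\), and put \(c:=L^2/4\) and \(s:=4K^4L^2\). We claim that \((V_1(L),V_2(L))\) has a tree whose open leaves are entrywise \(\preceq\) one of
\[
(V_2(L/2),V_3(L/2)),\qquad(V_3(L/2),V_1(L/2)).
\]
All matrices in this step are diagonal, and we list their diagonals. Split the root in direction \(e_3\) with the numbers \((c,-c)\). The two children are obtained from each other by exchanging both the two entries and the coordinates \(x_1,x_2\). So it suffices to treat the child
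\[
\big((-1,\ L,\ L+c,\ L,\dots),\ \ (L,\ -1,\ L-c,\ L,\dots)\big).
\]
Split it in direction \(e_2\) with the numbers \((2L,-s)\). The first new leaf is
\[
\big((-1,\ 3L,\ L+c,\ L,\dots),\ \ (L,\ -1-s,\ L-c,\ L,\dots)\big).
\]
Let \(F:=\operatorname{diag}(4K^2L,1,\beta,\dots,\beta)\). If \(K^{-1}F\leq\alpha\leq KF\), then the products of \(\alpha\) with these two entries are at most
\[
-4KL+3KL+O(\beta)\qquad\text{and}\qquad4K^3L^2-\frac{1+s}K+O(\beta)=-\frac1K+O(\beta).
\]
For small \(\beta>0\) we may thus close this leaf with the label \(F\). The second new leaf is
\[
\big((-1,\ -L,\ L+c,\ L,\dots),\ \ (L,\ s-1,\ L-c,\ L,\dots)\big).
\]
Its first entry is at most \(L\,V_2(L/2)\), because \(L+c\leq L^2/2\). Its second entry is at most \((L^2/8)\,V_3(L/2)\), because \(L-c\leq-L^2/8\) and \(L\leq s\leq L^3/16\). This proves the claim.

\smallskip
\emph{Step 3: Conclusion.} Consider one of the six pairs \((V_i(L_0),V_j(L_0))\) with distinct \(i,j\in\{1,2,3\}\). By slides, we reach a pair \((M'',N'')\) that is negative at \((e_1,e_2)\). Next, slide with \(v=e_1\), \(w=e_2\) and \(\xi=e_3,\dots,e_d\) in turn, and finally with \(v=e_3\), \(w=e_2\), \(\xi=e_1\), always with the same large \(s\). The resulting open leaf \((M',N')\) has
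\[
M'=M''-s(\id-e_2\otimes e_2),
\]
and \(N'\) is negative at \(e_2\). Fix \(t>\max\{M''_{22},0\}\). For large \(s\) we have \(M'<tZ\), and in particular \(M'\) is negative at \(e_1\). Choose \(L_1\) so large that \eqref{eq: plus} holds for all six leaves obtained in this way.

Now let \((M,N)\) be as in the lemma. Negativity is an open condition, so we can choose linearly independent directions of negativity and slide them to \((e_1,e_2)\). The open leaf is then entrywise \(\preceq(V_1(L),V_2(L))\) for some \(L\). Apply Step~2 finitely many times, with the first three coordinates permuted as needed. Since \(V_i(L)\) increases with \(L\), every open leaf becomes entrywise \(\preceq\) one of the six pairs. Continue it with the tree constructed for that pair.
\end{proof}

\begin{lemma}\label{lem: tuple}
Every finite tuple of matrices that all have a negative eigenvalue has a tree in which each entry of each open leaf is \(\preceq V_1\) or \(\preceq V_2\).
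\end{lemma}

\begin{proof}
Divide the entries into \(r\) classes such that those in class \(i\) are negative at a unit vector \(v_i\). We use induction on \(r\). If \(r\leq2\), each class is \(\preceq V(v_i,L)\) for large \(L\), and Lemma~\ref{lem: pair} applies.

Let \(r\geq3\). After a small perturbation, \(v_1,v_2,v_3\) are linearly independent. Choose a unit vector \(\xi\) orthogonal to \(v_1\) and \(v_2\) but not to \(v_3\). Split in direction \(\xi\), with \(c_k=c\) in class \(1\), \(c_k=-c\) in class \(2\), and \(c_k=0\) otherwise. For large \(c\), class \(2\) is negative at \(v_3\) in the first child, and class \(1\) is negative at \(v_3\) in the second. Every class remains negative at its own direction. So \(r-1\) classes suffice for each child.
\end{proof}

The next lemma is the standard realization of a laminate by functions.

\begin{lemma}\label{lem: realize}
Let a tree for \((M_1,\dots,M_n)\) and \(\eta>0\) be given. There are a map \(\sfl\) from \(Q\) to the leaves, constant on the cubes of some generation, and functions \(\chi_k\in C_c^\infty((0,1)^d)\) such that
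\[
\|\chi_k\|_{C^1}\leq\eta,\qquad\|M_k+\nabla^2\chi_k-M_k^{\sfl(\cdot)}\|_{L_d(Q)}\leq\eta .
\]
Here \(M_k^{\sfl(x)}\) is the \(k\)-th entry of the leaf \(\sfl(x)\). Moreover, every leaf of depth \(i\) is attained on a set of measure at least \(2^{-i-1}\).
\end{lemma}

\begin{proof}
We first construct a Borel map \(\sfl\), with arbitrarily small errors and with measures arbitrarily close to \(2^{-i}\), by adding one splitting at a time. Suppose that the leaf attained on a set \(G\) is split with data \(\xi\) and \((c_k)\). Let \(r\) be the \(1\)-periodic function equal to \(1\) on \([0,\frac12)\) and to \(-1\) on \([\frac12,1)\). Choose a smooth \(1\)-periodic \(R\) with \(R''\) close to \(r\) in \(L_d(0,1)\), and then \(\zeta\in C_c^\infty((0,1)^d)\) close to \(\one_G\) in \(L_d\). Divide \(G\) according to the sign of \(r(m\langle\xi,x\rangle)\), and add
\[
c_k\,m^{-2}\zeta(x)R(m\langle\xi,x\rangle)
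\]
to \(\chi_k\). As \(m\to\infty\), this term tends to zero in \(C^1\), and its Hessian is \(c_k\zeta R''(m\langle\xi,x\rangle)\,\xi\otimes\xi+O(1/m)\). The measures of both parts of \(G\) tend to \(|G|/2\). This completes the induction. Finally, change \(\sfl\) on a set of small measure to make it constant on the cubes of some generation.
\end{proof}

We call the function on \(Q\) that equals the label of \(\sfl(x)\) if this leaf is closed, and the symbol \(*\) if it is open, a \emph{pattern of accuracy \(\eta\)} for the tree.

\section{A Family of Coefficients}\label{sec: cascade}

In this section \(K\geq1\) and \(\eps>0\) are fixed. The following lemma is proved in Appendix~\ref{app: envelope}.

\begin{lemma}\label{lem: envelope}
There is a finite set \(\Phi\subset C^2(\oD)\) such that \(\nabla^2\varphi(x)\) has a negative eigenvalue for all \(\varphi\in\Phi\) and \(x\in\oD\), and such that the following holds. For every \(1\)-Lipschitz \(f\) there are \(\varphi\in\Phi\) and \(c\in\bR\) with
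\begin{equation}\label{eq: envelope}
f\leq\varphi+c\ \text{ on }\partial D,\qquad\varphi+c\leq\check f+\eps/2\ \text{ on }\oD .
\end{equation}
\end{lemma}

\subsection{The trees}

We fix two finite families of trees.

\emph{Top trees.} Let \(\varrho>0\) be such that all Hessians \(\nabla^2\varphi(x)\) have an eigenvalue below \(-2\varrho\). Cover \(\oD\) by the cubes of one generation that meet it, and call their union \(W\). We take them so small that \(W\subset[-2,2]^d\) and that each \(\nabla^2\varphi\) oscillates by at most \(\varrho\) on each cube. In each cube pick a point \(y\in\oD\), and apply Lemma~\ref{lem: tuple} to \((\nabla^2\varphi(y)+\varrho\id)_{\varphi\in\Phi}\). The entry with index \(\varphi\) dominates \(\nabla^2\varphi\) on the part of the cube in \(\oD\).

\emph{The four trees \(\cT_{i,\sigma}\).} For \(i\in\{1,2\}\) and \(\sigma\in\{+,-\}\), we construct a tree for \((V_1,V_2)\). It begins with one slide for each entry, both with \(\xi=e_3\). This creates two closed leaves with labels \(F_k=\id+\beta_k\,e_k\otimes e_k\), \(k=1,2\), and we take \(\beta_k\) so large that
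\begin{equation}\label{eq: Fi}
F_k\text{ absorbs }V_k .
\end{equation}
We continue with Lemma~\ref{lem: pair}, letting the \(i\)-th entry play the role of \(M\). Thus the \(i\)-th entry of every open leaf of \(\cT_{i,\sigma}\) is \(\prec\sigma Z\).

To each entry \(M'\) of an open leaf of any of these trees we assign a \emph{type} \(k\in\{1,2\}\) with \(M'\preceq V_k\). For \(\cT_{i,\sigma}\) we use the types given by Lemma~\ref{lem: pair}. They depend on the position of the entry, but not on the leaf.

Let \(\cF\) be the finite set consisting of \(\id\) and all labels. By finiteness and openness, there are \(C_0\geq1\) and \(\gamma,\kappa\in(0,1)\) with the following properties.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} All entries of leaves have norm at most \(C_0\). An entry of type \(k\) is at most \(tV_k\) for some \(t\in(0,C_0]\).
\item\label{T2} If \(M'\) is an entry of a closed leaf, then the label absorbs \(M'+\gamma\|M'\|\id\). If \(M'\) is the \(i\)-th entry of an open leaf of \(\cT_{i,\sigma}\), then \(M'+\gamma\|M'\|\id\prec\sigma Z\).
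\item\label{T3} Every pattern for \(\cT_{i,\sigma}\) takes each of the values \(F_1\) and \(F_2\) on a set of measure at least \(\kappa\).
\end{enumerate}
So far, everything depends only on \(d\), \(K\) and \(\eps\).

\subsection{The coefficients}

Let \(\eta\in(0,1)\) be a parameter, to be chosen later. In each cube of \(W\), place a rescaled pattern of accuracy \(\eta\) for its top tree, and put the value \(\id\) outside \(W\). This gives a function \(\sfp_0\colon\bR^d\to\cF\cup\{*\}\). Let \(n_0\) be a generation on whose cubes the underlying maps \(\sfl\) are constant. Let \(\cC\) be the finite set of cubes of generation \(n_0\) on which \(\sfp_0=*\).

For each \(j\geq1\), fix one pattern of accuracy \(\eta(2C_0)^{-j}\) for each of the four trees \(\cT_{i,\sigma}\). We call these the \emph{blocks of level \(j\)}. Let \(r_j\) be a generation on whose cubes their maps \(\sfl\) are constant.

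A \emph{layer of level \(j\)} consists of integers \(q\geq0\) and \(m\geq q+r_j\), and of a choice of a block of level \(j\) for each cube of generation \(q\) in \(\bR^d\). We require that all but finitely many cubes receive the same block, and we call the layer \emph{uniform} if all do. Rescaling the blocks to their cubes gives a function \(\sfp\colon\bR^d\to\cF\cup\{*\}\). The set \(\cL_j\) of layers of level \(j\) is countable, and we give it the discrete topology.

For a sequence \(\omega\) of layers of consecutive levels, define \(T_\omega\) recursively by
\[
T_\omega(y):=\begin{cases}\sfp(y),&\sfp(y)\neq*,\\ T_{\omega'}(2^my),&\sfp(y)=*.\end{cases}
\]
Here \(\sfp\) and \(m\) belong to the first layer of \(\omega\), and \(\omega'\) is the sequence of the remaining layers. By \ref{T3}, the recursion stops for a.e.\ \(y\), and we put \(T_\omega:=\id\) on the exceptional set. If all layers are uniform, then \(T_\omega\) is \(\bZ^d\)-periodic.

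Finally, for \(\bom=(\omega^\sfc)_{\sfc\in\cC}\) in the Polish space \(\Omega:=(\prod_{j\geq1}\cL_j)^\cC\), set
\[
A_{\bom}(x):=\begin{cases}\sfp_0(x),&\sfp_0(x)\neq*,\\ T_{\omega^\sfc}(2^{n_0}x),&x\in\sfc\in\cC .\end{cases}
\]
Let \(U_j\) be the set of points that are undecided after \(\sfp_0\) and the first \(j\) layers. Inside \(\sfc\), it is a union of cubes of generation \(n_j:=n_0+m_1+\dots+m_j\), where \((q_j,m_j)\) are the integers of the \(j\)-th layer of \(\omega^\sfc\). The set \(U_{j+1}\) occupies at most the fraction \(1-\kappa\) of each such cube. Hence \(\bom\mapsto A_{\bom}\) is continuous with values in \(L_{1,\mathrm{loc}}\).

\begin{lemma}\label{lem: test}
For \(\bom\in\Omega\), \(\varphi\in\Phi\) and \(j\geq0\), there are \(\psi_j\in C^2(\oD)\), \(M_j\colon W\to\bS^d\) and \(\theta_j\colon W\to\bR_+\) with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
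\item \(\|\psi_j-\varphi\|_{C^1}\leq2\eta\), \(\|\theta_j\|_{L_d(W)}\leq8\eta\), and \(\nabla^2\psi_j\leq M_j+\theta_j\id\) on \(D\).
\item \(M_j(x)=tM'\), where \(0<t\leq C_0^j\) and \(M'\) is an entry of a leaf of one of the fixed trees. For \(x\notin U_j\), the leaf is closed and has the label \(A_{\bom}(x)\). For \(x\in U_j\) it is open, and we call the type of \(M'\) the type of \(x\) at stage \(j\).
\item If \(x\in U_{j+1}\) has type \(k\) at stage \(j\) and lies in a block for \(\cT_{i,\sigma}\) in layer \(j+1\), then \(M_{j+1}(x)\) is a positive multiple of the \(k\)-th entry of an open leaf of \(\cT_{i,\sigma}\).
\item For \(j\geq1\), these objects depend only on the first \(j\) layers and not on the integers \(m_j\). Inside \(\sfc\in\cC\), the map \(M_j\) and the type are constant on the cubes of generation \(n_{j-1}+q_j+r_j\).
\end{enumerate}
\end{lemma}

\begin{proof}
For \(j=0\), add to \(\varphi\) the functions from Lemma~\ref{lem: realize} for the top trees. Here and below, \(\chi\) is transferred to a cube \(y+sQ\), \(s\leq1\), as \(s^2\chi((\cdot-y)/s)\). Let \(M_0\) be the corresponding leaf entry and \(\theta_0\) the norm of the error in the Hessian. Then \(\|\psi_0-\varphi\|_{C^1}\leq\eta\) and \(\|\theta_0\|_{L_d(W)}\leq|W|^{1/d}\eta\leq4\eta\).

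Suppose that stage \(j\) is constructed. Outside \(U_j\) we change nothing. Consider a cube in \(U_j\) that carries one block of layer \(j+1\). On this cube \(M_j\) is constant, and \(M_j\leq tV_k\) with \(0<t\leq C_0^{j+1}\) by \ref{T1}, where \(k\) is the type. Add to \(\psi_j\) the rescaled function \(t\chi_k\) of this block. Let \(M_{j+1}\) be \(t\) times the \(k\)-th entry of the leaf, and add to \(\theta_j\) the norm of the new error in the Hessian. The accuracy of the block is \(\eta(2C_0)^{-j-1}\), and the added functions have disjoint supports. So the two norms in (a) increase by at most \(2^{-j-1}\eta\) and \(4\cdot2^{-j-1}\eta\). The other claims hold by construction.
\end{proof}

\section{Proof of Theorem~\ref{theo: robust}}\label{sec: pf robust}

We multiply one of the coefficients \(A_{\bom}\) by a scalar function. This does not affect absorption, but it lets us prescribe the local averages that a mollifier sees.

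\smallskip
\emph{Step 1: The coefficient.} Choose \(C_1>1\) with \(\cF\subset\bS^d_{1/C_1}\). By \eqref{eq: Fi} and openness, there is \(\mu\geq1\) such that
\begin{equation}\label{eq: mu}
tF_k+R\text{ is positive definite and absorbs }V_k\quad\text{whenever }t\geq\kappa\mu,\ \|R\|\leq3C_1,\ k\in\{1,2\}.
\end{equation}
Choose \(j_0\in\mathbb N\) with \(\mu(1-\kappa)^{j_0}\leq1\), and put \(\delta:=(K\mu C_1)^{-1}\). None of these constants depends on \(\eta\).

Use the same sequence of layers in all cubes of \(\cC\). Its \(j\)-th layer is uniform, with the block for \(\cT_{1,+}\), \(q_j=0\) and \(m_j=r_j+2j^2\). Call the positive multiples of \(j_0\) \emph{marked}, and assign to each marked \(j\) a function \(\varphi^{(j)}\in\Phi\) in such a way that every element of \(\Phi\) is used infinitely often. For marked \(j\), the objects from Lemma~\ref{lem: test} always refer to \(\varphi^{(j)}\). Set
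\[
G_j:=\{x\in U_j\setminus U_{j+1}\colon A_{\bom}(x)=F_k,\text{ where \(k\) is the type of \(x\) at stage \(j\)}\}.
\]
Let \(\widetilde A:=\mu A_{\bom}\) on the union of the sets \(G_j\) over marked \(j\), and \(\widetilde A:=A_{\bom}\) elsewhere. We will take \(A:=(K/\beta)\widetilde A\) with a small \(\beta\in(0,1)\). A linear change of time multiplies \(a,b,g\) by a common constant and leaves the value functions and the solutions of \eqref{eq: HJB} unchanged. So we may assume that
\[
K^{-1}\widetilde A\leq a(\lambda,\cdot)\leq K\widetilde A,\qquad\|b\|\leq\beta,\qquad|g|\leq\beta .
\]
Then \(a^h\) takes values in \(\bS^d_\delta\), and
\begin{equation}\label{eq: comparable}
K^{-1}\widetilde A*\rho_h\leq a^h(\lambda,\cdot)\leq K\widetilde A*\rho_h .
\end{equation}

\smallskip
\emph{Step 2: Mollification.} Let \(j\) be marked and put \(h_j:=2^{-n_j+j^2}\). Call the cubes of generation \(n_j-2j^2=n_{j-1}+r_j\) \emph{coarse}, and those of generation \(n_j\) \emph{fine}. A coarse cube in \(W\) either lies in \(U_j\) and has constant type, or is disjoint from \(U_j\). In the second case \(\widetilde A\) is constant on it. Let \(Y_j\) be the set of \(x\in D\) for which \(\{x\}\) and the support of \(\rho_{h_j}(x-\cdot)\) do not lie in one coarse cube. Then \(|Y_j|\leq C_\rho2^{-j^2}\), where \(C_\rho\) depends only on \(\rho\). We claim that, for all large marked \(j\),
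\begin{equation}\label{eq: absorbs}
\widetilde A*\rho_{h_j}(x)\text{ absorbs }M_j(x)\quad\text{for all }x\in D\setminus Y_j .
\end{equation}

If \(x\notin U_j\), then \(\widetilde A*\rho_{h_j}(x)=\widetilde A(x)\), and Lemma~\ref{lem: test}~(b) applies. Let \(x\in U_j\) have type \(k\), and consider a fine cube in its coarse cube. By \ref{T3}, the set \(G_j\) occupies at least the fraction \(\kappa\) of it. The later marked sets lie in \(U_{j+j_0}\), which occupies at most the fraction \((1-\kappa)^{j_0}\leq1/\mu\). So the average of \(\widetilde A\) over the fine cube is \(tF_k+R\) with \(t\geq\kappa\mu\) and \(\|R\|\leq2C_1\). Replacing \(\rho_{h_j}(x-\cdot)\) by its averages over the fine cubes changes it in \(L_1\) by at most \(C_\rho2^{-n_j}/h_j=C_\rho2^{-j^2}\). Thus, for large \(j\), the matrix \(\widetilde A*\rho_{h_j}(x)\) has the form in \eqref{eq: mu}. Since \(M_j(x)\preceq V_k\), this proves \eqref{eq: absorbs}.

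\smallskip
\emph{Step 3: Verification.} Choose \(\varphi\) and \(c\) for \(f\) as in \eqref{eq: envelope}, and let \(j\) be large and marked with \(\varphi^{(j)}=\varphi\). Below, \(C\) denotes constants that depend only on \(d\), \(\delta\) and \(\Phi\). By \eqref{eq: comparable}, \eqref{eq: absorbs} and Lemma~\ref{lem: test},
\[
\tfrac12a^{h_j}(\lambda,\cdot):\nabla^2\psi_j+\langle b(\lambda,\cdot),\nabla\psi_j\rangle+g(\lambda,\cdot)\leq C\big(\theta_j+C_0^{j+1}\one_{Y_j}+\beta\big)\quad\text{on }D
\]
for all \(\lambda\in\Lambda\). Moreover, \(f\leq\psi_j+c+2\eta\) on \(\partial D\). It\^o's formula and \ref{F2} show that every control rule \(P\) of the mollified problem that starts at \(x\in\oD\) satisfies
\[
J(P)\leq\varphi(x)+c+C\big(\eta+C_0^{j+1}|Y_j|^{1/d}+\beta\big).
\]
Fix \(\eta\) and \(\beta\) with \(C(\eta+\beta)\leq\eps/4\). This determines \(A\), independently of the control problem and of \(\rho\). Since \(C_0^{j+1}|Y_j|^{1/d}\to0\), we obtain \(J(P)\leq\check f(x)+\eps\) for infinitely many \(j\), uniformly in \(x\) and \(P\).

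This bound holds for \emph{all} control rules. Applied to \((-f,-g)\), it therefore gives \(J(P)\geq\hat f(x)-\eps\) for all \(x\) and \(P\), along another infinite set of \(j\). Hence \(v^{h_j}\leq\check f+\eps\) along the first set and \(v^{h_j}\geq\hat f-\eps\) along the second.

As \(\Lambda\) is compact and \(a\) is continuous in \(\lambda\) uniformly in \(x\), we have \(\sup_\lambda\|a^h-a\|\to0\) a.e. By \ref{F1} and \ref{F3}, both sequences have subsequences that converge uniformly to \(L_p\)-viscosity solutions \(u^-\) and \(u^+\) of \eqref{eq: HJB}. Finally, \(v\leq u^-\) by \ref{F1}. \qed

\section{Proof of Theorem~\ref{theo: selection}}\label{sec: pf selection}

Use the construction of Section~\ref{sec: cascade} with \(K=1\), and choose \(\delta\) with \(\cF\subset\bS^d_\delta\).

\subsection{Testing a selection on one saddle}

Let \(S\) be a selection, \(T\in\cA_\delta\), and let \(\cN\subset\mathbb N\) be infinite. Put \(T_n:=T(2^n\cdot)\). We call \(u\) an \emph{\(S\)-limit at \(x\)}, for \((T,\cN)\), if the following holds on some neighborhood of \(x\). The function \(u\) is the uniform limit of functions \(u_n\) along an infinite subset of \(\cN\), and \(u_n=S(T_n,B,u_n|_{\partial B})\) on every ball \(B\) whose closure lies in this neighborhood. We say that \(M\in\bS^d\) is \emph{safe for \(S\) at \(x\)} if there are no \(S\)-limit \(u\) at \(x\) and \(C^2\) function \(\psi\) such that \(\nabla^2\psi(x)\prec M\) and \(u-\psi\) has a local maximum at \(x\).

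\begin{lemma}\label{lem: dichotomy}
For every selection \(S\) and every \(T\in\cA_\delta\), there are an infinite set \(\cN\) and disjoint Borel sets \(N^+,N^-\subset\bR^d\) such that \(Z\) is safe for \(S\) outside \(N^+\), and \(-Z\) is safe for \(S^*\) outside \(N^-\). If \(S\) is covariant and \(T\) is \(\bZ^d\)-periodic, then one of the two sets is empty.
\end{lemma}

\begin{proof}
Put \(z(y):=\frac12\langle y,Zy\rangle\). Call a ball dyadic if its radius and the coordinates of its center are dyadic rationals. By \ref{F3} and a diagonal argument, there is \(\cN\) along which \(S(T_n,B,z)-z\) converges uniformly to some \(w_B\in C(\overline B)\), for every dyadic ball \(B\). Let \(N^\pm\) be the set of all \(x\) for which there is \(k\in\mathbb N\) such that
\[
\pm w_B(x)\geq k^{-1}\dist(x,\partial B)^2\quad\text{for all dyadic balls \(B\ni x\) of radius at most }1/k .
\]
These sets are Borel and disjoint.

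Suppose that \(Z\) is not safe for \(S\) at \(x\). Then there are an \(S\)-limit \(u=\lim u_n\), numbers \(t,c>0\) and an affine function \(\ell\) such that
\[
u\leq tz+\ell-tc\,\|\cdot-x\|^2\quad\text{near \(x\), with equality at }x .
\]
For every small dyadic ball \(B\ni x\), conditions \ref{S2} and \ref{S3} give
\[
u_n(x)\leq tS(T_n,B,z)(x)+\ell(x)-tc\dist(x,\partial B)^2+o(1).
\]
In the limit, \(w_B(x)\geq c\dist(x,\partial B)^2\). So \(x\in N^+\). The same argument for \(S^*\) and \(-z\) shows that \(x\in N^-\) if \(-Z\) is not safe for \(S^*\) at \(x\).

Now let \(S\) be covariant and \(T\) periodic. If \(y\) is a dyadic point, then \(T_n(\cdot+y)=T_n\) for large \(n\), and \(z(\cdot+y)-z\) is affine. Hence \(w_{B+y}(\cdot+y)=w_B\). Suppose that \(x\in N^\pm\), and let \(B\) be a sufficiently small dyadic ball centered at the origin. Using the balls \(B+y\) with \(y\to x\), and the continuity of \(w_B\), we find \(\pm w_B(0)>0\). This cannot hold for both signs.
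\end{proof}

\subsection{The category argument}

Let \(S\) be a Borel selection on \(\cA_\delta\) that is odd or covariant. We prove that, for a suitable \(\eta\), there are \(\bom\in\Omega\) and \(S'\in\{S,S^*\}\) with
\begin{equation}\label{eq: goal}
S'(A_{\bom},D,\varphi)\leq\varphi+\eps/2\quad\text{on \(\oD\), for all }\varphi\in\Phi .
\end{equation}
If \(S\) is odd, we work with \(\Omega\) as defined above. Otherwise \(S\) is covariant, and we redefine \(\cL_j\) to consist of the uniform layers only. In both cases \(\Omega\) is a countable product of countable discrete spaces.

\smallskip
\emph{Step 1: Deep layers have little effect.} The map
\[
\Xi\colon\Omega\to C(\oD)^{2|\Phi|},\qquad\Xi(\bom):=\big(S(A_{\bom},D,\varphi),\,S^*(A_{\bom},D,\varphi)\big)_{\varphi\in\Phi},
\]
is Borel, since the point evaluations generate the Borel \(\sigma\)-field of \(C(\oD)\). So its restriction to some comeager set \(G\subset\Omega\) is continuous \cite[Theorem~8.38]{Kec}. Fix \(\bom\in G\). There is \(j\geq1\) such that
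\begin{equation}\label{eq: continuity}
\|\Xi(\bom')-\Xi(\bom)\|_\infty\leq\eps/4
\end{equation}
for all \(\bom'\in G\) that have the same first \(j\) layers as \(\bom\) in every cube of \(\cC\).

\smallskip
\emph{Step 2: Choice of the tails.} Let \(\Theta:=\prod_{i\geq j+2}\cL_i\). There are countably many choices for the first \(j+1\) layers, and each defines an open subset of \(\Omega\) that is a copy of \(\Theta^\cC\). Hence the set \(G'\) of those \((\vartheta^\sfc)_\sfc\in\Theta^\cC\) that yield a point of \(G\) after \emph{every} choice of the first \(j+1\) layers is comeager.

We claim that there are \((\vartheta^\sfc)_\sfc\in G'\) and \(S'\in\{S,S^*\}\) with the following property. For each \(\sfc\in\cC\) there are an infinite set \(\cN_\sfc\) and a Borel map \(\sigma_\sfc\colon\bR^d\to\{+,-\}\), constant if \(S\) is not odd, such that
\begin{equation}\label{eq: safe}
\sigma_\sfc(x)Z\text{ is safe for \(S'\) at every \(x\), with respect to }(T_{\vartheta^\sfc},\cN_\sfc).
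\end{equation}
If \(S\) is odd, take any element of \(G'\) and apply Lemma~\ref{lem: dichotomy} to each \(T_{\vartheta^\sfc}\). Put \(\sigma_\sfc=-\) on \(N^+\) and \(\sigma_\sfc=+\) elsewhere. Then \eqref{eq: safe} holds with \(S'=S=S^*\).

In the covariant case every \(T_\vartheta\) is periodic. Let \(\Theta^+\) be the set of \(\vartheta\in\Theta\) such that, for some \(\cN\), the matrix \(Z\) is everywhere safe for \(S\). Define \(\Theta^-\) in the same way with \(-Z\) and \(S^*\). By Lemma~\ref{lem: dichotomy}, \(\Theta=\Theta^+\cup\Theta^-\), so one of these sets is non-meager. A finite product of non-meager subsets of Polish spaces is non-meager, by the Kuratowski--Ulam theorem \cite[Section~8.K]{Kec}. Thus \(G'\) meets \((\Theta^+)^\cC\) or \((\Theta^-)^\cC\), and the claim follows.

\smallskip
\emph{Step 3: Choice of layer \(j+1\).} Fix \(\varphi\in\Phi\), and keep the first \(j\) layers of \(\bom\). For each \(\sfc\), choose \(q\) and a function \(\widetilde\sigma_\sfc\) that is constant on the cubes of generation \(n_j+q\) and approximates \(\sigma_\sfc\) in measure on \(\sfc\). We can arrange that the set \(Y:=\bigcup_\sfc\{x\in\sfc\colon\widetilde\sigma_\sfc(x)\neq\sigma_\sfc(x)\}\) satisfies
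\begin{equation}\label{eq: mismatch}
C_0^{j+2}|Y|^{1/d}\leq\eta .
\end{equation}
On each cube of generation \(n_j+q\) in \(U_j\cap\sfc\), let layer \(j+1\) use the block for \(\cT_{k,\widetilde\sigma_\sfc}\), where \(k\) is the type of the cube at stage \(j\). This prescribes finitely many blocks, so it can be completed to a layer.

In the covariant case, take \(\widetilde\sigma_\sfc=\sigma_\sfc\). The type is constant on \(\sfc\) at stage \(0\). Since the first \(j\) layers are uniform, it is constant on \(U_j\cap\sfc\) at stage \(j\), by Lemma~\ref{lem: test}~(c). So the new layer can be taken uniform, as required.

It remains to choose the integer \(m\) of the new layer. In each \(\sfc\), we let it tend to infinity in such a way that \(n:=n_j+m\) lies in \(\cN_\sfc\). Appending the tails \(\vartheta^\sfc\), we obtain a sequence of points \(\bom'\in G\) that satisfy \eqref{eq: continuity}. Along this sequence, the set \(U_{j+1}\), the coefficient \(A_{\bom'}\) outside \(U_{j+1}\), and the objects \(\psi:=\psi_{j+1}\), \(M:=M_{j+1}\) and \(\theta:=\theta_{j+1}\) from Lemma~\ref{lem: test} do not change. On \(U_{j+1}\cap\sfc\) we have \(A_{\bom'}=T_{\vartheta^\sfc}(2^n\cdot)\).

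By \ref{F3}, a subsequence of \(S'(A_{\bom'},D,\varphi)\) converges uniformly to a function \(u\), and \eqref{eq: continuity} gives
\begin{equation}\label{eq: compare}
S'(A_{\bom},D,\varphi)\leq u+\eps/4 .
\end{equation}
The function \(u\) equals \(\varphi\) on \(\partial D\) and satisfies \(\cM_\delta(\nabla^2u)\geq0\) in the viscosity sense. Discard the boundaries of the cubes of a sufficiently high generation, which form a null set. Near each remaining point \(x\in D\setminus U_{j+1}\), the coefficient is a constant \(F\), so \(u\) is a viscosity solution of \(F:\nabla^2u=0\) there. At each remaining point of \(D\cap U_{j+1}\cap\sfc\), condition \ref{S1} shows that \(u\) is an \(S'\)-limit for \((T_{\vartheta^\sfc},\cN_\sfc)\).

\smallskip
\emph{Step 4: The contact set.} Let \(\Gamma\) be as in \ref{F4}, and let \(x\in\Gamma\setminus Y\) be a point that was not discarded. Then \(u\) is touched from above at \(x\) by \(\psi\) plus an affine function. We claim that
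\[
\theta(x)>\gamma\|M(x)\| .
\]
Otherwise \(\nabla^2\psi(x)\leq M(x)+\gamma\|M(x)\|\id\). If \(x\notin U_{j+1}\), then \ref{T2} gives \(F:\nabla^2\psi(x)<0\), which contradicts the equation for \(u\) near \(x\). If \(x\in U_{j+1}\cap\sfc\), then Lemma~\ref{lem: test}~(c) and \ref{T2} give \(\nabla^2\psi(x)\prec\sigma_\sfc(x)Z\), which contradicts \eqref{eq: safe}.

Since \(\|M\|\leq C_0^{j+2}\), it follows that
\[
\cM_\delta(\nabla^2\psi)\leq\frac d\delta\,(\|M\|+\theta)\leq\frac d\delta\Big((1+\gamma^{-1})\,\theta+C_0^{j+2}\one_Y\Big)\quad\text{a.e.\ on }\Gamma .
\]
Now \ref{F4}, Lemma~\ref{lem: test}~(a) and \eqref{eq: mismatch} yield \(u\leq\varphi+C\eta\), where \(C\) depends only on \(d\), \(\delta\) and \(\gamma\). These constants were fixed before \(\eta\), so we may assume from the start that \(C\eta\leq\eps/4\). Together with \eqref{eq: compare}, this proves \eqref{eq: goal}, because \(\bom\) and \(S'\) were chosen before \(\varphi\).

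\subsection{Conclusion}

By \eqref{eq: envelope}, \eqref{eq: goal}, \ref{S2} and \ref{S3}, the coefficient \(a:=A_{\bom}\) satisfies
\[
S'(a,D,f)\leq\check f+\eps\quad\text{for all \(1\)-Lipschitz }f .
\]
If \(S'=S\), this is the first statement in (b). If \(S'=S^*\), replacing \(f\) by \(-f\) gives the second. The last sentence of (b) follows because the selected solution and both value functions lie between \(\check f\) and \(\hat f\), and because \(S(a,D,f)\) satisfies the same inequality as the respective value function. Indeed, suppose that \(S'=S\). The minimizing value function is at most \(\check f+\eps\), by the estimate of Step~3 in Section~\ref{sec: pf robust} applied to the coefficients that equal \(a\) outside \(U_i\) and absorb \(M_i\) on \(U_i\). Such coefficients exist by \eqref{eq: Fi}, and they converge to \(a\) a.e.\ as \(i\to\infty\). Lemma~\ref{lem: test} and \ref{F2} bound their value functions by \(\varphi+c+C\eta\), and the lower semicontinuity in \ref{F1} transfers this bound to \(a\), after decreasing \(\eta\) if necessary. So both functions lie between \(\check f\) and \(\check f+\eps\). The case \(S'=S^*\) is symmetric.

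If \(S\) were odd, then \(S'=S\), and \eqref{eq: f0} would give
\[
0=S(a,D,f_0)(0)+S(a,D,-f_0)(0)\leq-1+2\eps<0 .
\]
This contradiction proves (a). \qed

\appendix

\section{Proof of Lemma~\ref{lem: envelope}}\label{app: envelope}

The approximation of convex envelopes by Pucci equations is well known, compare \cite{OS}. We include the argument. Modulo constants, the \(1\)-Lipschitz functions form a compact subset of \(C(\partial D)\), and \(f\mapsto\check f\) is non-expansive in the supremum norm. So it suffices to find, for a given smooth \(f\) and \(\eps'>0\), one function \(\varphi\in C^2(\oD)\) whose Hessian has a negative eigenvalue everywhere, with \(\varphi=f\) on \(\partial D\) and \(\varphi\leq\check f+\eps'\) on \(\oD\).

For \(n\geq2\), let \(u_n\in C^2(\oD)\) solve the concave equation
\[
\inf_{\alpha\in\bS^d_{1/n}}\alpha:\nabla^2u_n=0\ \text{ in }D,\qquad u_n=f\ \text{ on }\partial D,
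\]
see \cite[Chapter~9]{CC}. By comparison, \(u_n\) decreases to a function \(u\geq\min f\). For each positive definite \(\alpha\), we have \(\alpha:\nabla^2u_n\geq0\) for all large \(n\). Thus \(u\) is subharmonic and its distributional Hessian is non-negative, so \(u\) is convex in \(D\).

An affine function that supports \(u\) at a point of \(D\) lies below \(u_2\) in \(D\), and hence below \(f\) on \(\partial D\). Therefore \(u\leq\check f\) in \(D\). On \(\partial D\) we have \(u=f=\check f\), because the ball is strictly convex. The functions \(u_n-\check f\) are upper semicontinuous on the compact set \(\oD\) and decrease to a non-positive limit. So \(u_n\leq\check f+\eps'/2\) for some \(n\). By the equation, \(\nabla^2u_n\) is nowhere positive definite. The function \(\varphi:=u_n+\frac{\eps'}2(1-\|x\|^2)\) therefore has the required properties. \qed

\end{document}
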